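# A Binary Interim Decision Can Reduce Selective Randomization Intervals to Data Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective randomization tests reuse the data behind an interim decision, but inverting them can give a disconnected confidence set. We show that no method can repair this for all decision rules without giving up the gain over data splitting. We study a paired two-stage experiment with a constant effect, with $n$ pairs before and $m$ pairs after a binary decision, where $\log n\ll m\ll n$. Coverage must hold given the potential outcomes and the decision. Length is evaluated under Gaussian outcomes.

For every rule, test inversion gives a set of expected measure $O(n^{-1/2}\log(n/m))$, and this order is optimal in the worst case. Yet there is a rule for which every valid *interval* has expected length at least $(\kappa_\alpha-o(1))m^{-1/2}$. A data-splitting interval attains the explicit constant $\kappa_\alpha$. The rule is artificial, but it is known to the analyst, runs in polynomial time, reads $O(\log n\log\log n)$ binary places of each outcome, and takes the same decision with probability $1-O(1/n)$. The lower bound also holds at every rule for procedures that access the rule only through finitely many re-runs and are valid for all rules.

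## 1 Introduction

In 1961, John Pratt gave a simple reason to prefer confidence sets built from powerful tests. The expected measure of a set is the integral, over false parameter values, of the probability of covering them (Pratt, 1961). In the familiar one-parameter models the resulting set is an interval, so powerful tests and short intervals are the same goal.

Freidling, Zhao and Gao (2024) brought test inversion to adaptive experiments. Their selective randomization test compares the realized assignment with those that would have led to the same interim decisions. It needs no outcome model and permits any selection rule. They observed that the p-value curve for a constant effect can be jagged, so that the confidence set is disconnected. They proposed to smooth it by holding some units out of the selection, and asked how many should be held out (their Sections 3.4 and 5).

We answer this question in the worst case over selection rules. The answer is very different for sets and for intervals.

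### 1.1 Overview of the Results

**Example 1.** A trial enrols $n$ matched pairs and treats one member of each at random. A committee applies a prespecified rule $S$ to the results and chooses one of two recruitment plans. A further $m$ pairs, the hold-out units, are then randomized. The final report must cover the treatment effect with probability $1-\alpha$, given the committee's choice and the potential outcomes.

Suppose that the outcomes happen to be Gaussian and that $\log n\ll m\ll n$. The smallest attainable expected lengths are as follows.

| Report | Selection rule | Optimal expected length |
|---|---|---|
| Any set | least favourable binary rule | of order $\log(n/m)/\sqrt n$ |
| An interval | least favourable binary rule | $(\kappa_\alpha+o(1))/\sqrt m$ |
| Any set found by finitely many re-runs of the rule, by a method valid for all rules | every rule | $(\kappa_\alpha+o(1))/\sqrt m$ |

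The second row is the main result. A polylogarithmic number of hold-out units gives a set of nearly root-$n$ measure. To guarantee a root-$n$ interval, a constant share of the trial must be held out. The lower bound covers every valid procedure, whether or not it inverts a randomization test.

A pathological rule conveys the idea. Let $S$ indicate whether the interim mean difference is a Liouville number. These numbers form a null set, so almost surely $S=0$. Under a hypothesized effect $\tau$, every other assignment gives an interim mean that is a nonconstant affine function of $\tau$. The Liouville numbers also form a dense $G_\delta$ set. By Baire's theorem, there is a dense set of $\tau$ for which *all* other assignments give $S=1$. At these values the first stage has no randomness left. A confidence set can retain them at no cost in measure, but an interval cannot.

That example needs infinitely many digits. Our main construction shows that slightly more than $\log n$ digits suffice.

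### 1.2 Related Work

Conditioning on selection while keeping the remaining information is known as data carving (Fithian, Sun and Taylor, 2017); see Neufeld, Perry and Witten (2026) for a review. For a Gaussian mean with known variance, the conditional model is a one-parameter exponential family, so test inversion returns an interval. Kivaranovic and Leeb (2021) show that its expected length is typically infinite without hold-out data. The lower bound in our Theorem 1 is a quantitative form of their phenomenon. Hoff and Tokdar (2025) prove a related impossibility for selected group means.

The closest positive result is that of Kivaranovic and Leeb (2020). For Gaussian data and selection on the first-stage mean, carved intervals are always shorter than split intervals. The closest negative result is due to Chen and Andrews (2023). They show that inference from the last batch is optimal if it must be conditionally valid for all designs at once, and that known polyhedral rules allow improvement. Our Theorem 2 concerns a single known binary rule. Tests and confidence sets improve on splitting for that rule by an unbounded factor, and only intervals fail to do so.

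Caughey et al. (2023) give conditions under which ordinary randomization p-values are monotone. Freidling, Zhao and Gao (2024) show by simulation that selection can destroy this monotonicity. This leaves open whether another valid method could return a short interval. Yanagi (2026) also obtains selective confidence sets by inversion, in experiments with interference.

In parametric models, simulations of a selection rule can be reweighted from one parameter value to another (e.g. He and Liu, 2026). The preprint *Coupled Replay* (2027) bounds the power of tests with a limited query budget when selection is rare. Our Theorem 3 concerns confidence sets, allows any finite budget, and does not require the observed selection to be rare.

We borrow two ideas. The constant $\kappa_\alpha$ and the shape of the interval attaining it come from Pratt (1961). Lemma 2 adapts the quadratic-residue construction that Green and Ruzsa (2019) used for the arithmetic Kakeya problem. It yields a discrete analogue of the set of Nikodym (1927).

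### 1.3 Organization of the Article

Section 2 describes the experiment and the coverage requirement. Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the Supplementary Material.

## 2 Adaptive Two-stage Experiments

### 2.1 Experimental Set-up and Notation

Pairs $1,\dots,n$ form the first stage and pairs $n+1,\dots,n+m$ the second. The sign $Z_i\in\{-1,1\}$ records which member of pair $i$ is treated, and $Y_i$ is the first member's outcome minus the second's. Thus $U_i=Z_iY_i$ is the treated-minus-control difference. We write $\bar U_1$ and $\bar U_2$ for its means in the two stages.

A *selection rule* is a Borel function $S$ of the first-stage data $D=(Z_i,Y_i)_{i\le n}$ that takes finitely many values, called labels. Recruitment for the second stage may depend on $S(D)$. A *confidence set* $C\subseteq\mathbb R$ is a possibly randomized function of all the data. We assume that $\mathbf 1\{\tau\in C\}$ is jointly measurable and write $|C|$ for Lebesgue measure.

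### 2.2 Assumptions

The $Z_i$ are independent fair signs, and the treatment has a constant effect $\tau$. Hence
$$Y_i=w_i+\tau Z_i,$$
where the fixed number $w_i$ is the difference between the pair's control outcomes. Given first-stage data $d=(z,y)$, the effect $\tau$ implies that assignment $z'$ would have produced
$$d^{\tau,z'}=\big(z',\,y+\tau(z'-z)\big).$$
The assignments that reproduce the decision form the *fibre*
$$F_\tau(d)=\{z'\in\{-1,1\}^n: S(d^{\tau,z'})=S(d)\}.$$
Given $w$ and the decision, the first-stage assignment is uniform on the fibre. The second-stage assignment is uniform and independent of it.

**Definition 1.** Let $\alpha\in(0,1)$. A confidence set $C$ is *selectively valid* for $S$ if
$$\mathbb P(\tau\in C\mid w,\ S=s)\ge1-\alpha$$
for every $\tau\in\mathbb R$, every $w\in\mathbb R^{n+m}$ and every label $s$ attainable under $(w,\tau)$.

This is the guarantee of Freidling, Zhao and Gao (2024). To compare lengths we use a *working model* $\mathbb P_\theta$. In it, the effect is $\theta$ and the $w_i$ are independent standard normal variables, independent of the assignments. Validity never relies on this model.

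Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\zeta=\Phi^{-1}(1-\alpha)$ and
$$\pi_m(t)=\Phi(\zeta-\sqrt m\,|t|),\qquad \kappa_\alpha=2\{\zeta\Phi(\zeta)+\phi(\zeta)\}.$$
Then $\int_{\mathbb R}\pi_m(t)\,dt=\kappa_\alpha/\sqrt m$. For example, $\kappa_{0.1}\approx2.66$.

**Lemma 1.** Let the first-stage data have a fixed law $\mu$ and be independent of the second stage. Suppose $\tau\in C$ with probability at least $1-\alpha$ when the second stage follows $\mathbb P_\tau$. Then $\tau\in C$ with probability at least $\pi_m(\tau-\theta)$ when the second stage follows $\mathbb P_\theta$.

If $C$ is selectively valid, the hypothesis holds when $\mu$ is uniform on $\{d^{\tau,z'}:z'\in F_\tau(d)\}$, and when $\mu=\mathbb P_\tau(\,\cdot\mid S=s)$.

*Proof.* The first claim is trivial for $m=0$. Otherwise the likelihood ratio is monotone in $\bar U_2$, which is normal with variance $1/m$, and the claim is the Neyman–Pearson lemma. The second claim follows by averaging Definition 1 over the second-stage $w_i$, or over all the $w_i$, respectively. ∎

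## 3 Limits of Selective Randomization Inference

### 3.1 Confidence Sets

Put $W_i^\tau=Y_i-\tau Z_i$ and $T(z)=\sum_{i\le n+m}z_iW_i^\tau$. Let $\nu$ be the uniform law on $F_\tau(D)\times\{-1,1\}^m$. The one-sided selective randomization p-values are
$$P^+(\tau)=\nu\{z:T(z)\ge T(Z)\},\qquad P^-(\tau)=\nu\{z:T(z)\le T(Z)\}.$$
The equal-tailed form of the confidence set of Freidling, Zhao and Gao is
$$C_{\rm sel}=\{\tau:\min(P^+(\tau),P^-(\tau))>\alpha/2\}.$$
It is selectively valid. It is also small, whatever the rule.

**Theorem 1.** Fix $\alpha$ and $\theta$, and let $m/\log n\to\infty$ and $m/n\to0$. There are constants $a_\alpha,A_\alpha>0$ such that the following hold for large $n$.

(a) For every rule with $K$ labels, $\mathbb E_\theta|C_{\rm sel}|\le A_\alpha K\log(n/m)/\sqrt n$.

(b) For the rule $S=\mathbf 1\{\bar U_1\ge\theta\}$, every selectively valid set satisfies $\mathbb E_\theta|C|\ge a_\alpha\log(n/m)/\sqrt n$.

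### 3.2 Confidence Intervals

Our main result adds to any given rule a check that almost never fails.

**Theorem 2.** There is an absolute constant $A$ such that, for all large $n$, some set $\mathcal A$ of first-stage data sets has the following properties.

(a) Membership in $\mathcal A$ depends only on the assignments and on the outcomes rounded down to $O(\log n\log\log n)$ binary places. It can be decided in polynomial time.

(b) $\mathbb P_\theta(D\notin\mathcal A)\le A/n$ whenever $|\theta|\le1$.

(c) Let $S^\circ$ be any rule. Let $S$ equal $S^\circ$ on $\mathcal A$ and take a new label elsewhere. Let $0\le m\le n$. If $C$ is selectively valid for $S$ and is always a union of at most $n$ intervals, then
$$\mathbb E_\theta|C|\ \ge\ \int_{-1}^1\pi_m(t)\,dt-\frac An\qquad\text{for all }|\theta|\le1. \tag{1}$$

Taking $S^\circ$ constant gives a binary rule.

*Proof sketch.* We take a sparse set $\mathcal N\subset\mathbb Z_q$ that contains a long punctured arithmetic progression around every residue. Near each point of a fine grid of effects, we form a checksum $V\in\mathbb Z_q$ from the data. The check fails if $V\in\mathcal N$.

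Changing the assignment moves $V$ by $jk$. Here $j$ measures the change in a rounded sum statistic, and $k$ is given by the trailing digits of the hypothesized effect. For one data-dependent $k$, every move with $j\ne0$ lands in $\mathcal N$. At that effect, the sum statistic is almost constant on the fibre. The Gaussian likelihood is then almost constant too, so only the hold-out units can exclude the effect. Such effects lie in every grid cell, and an interval that contains them must be long. Section S2 gives the proof. ∎

The bound is attained by data splitting. Let $p^+(\tau)$ and $p^-(\tau)$ be the ordinary one-sided randomization p-values for the second-stage sum. Put
$$L=\inf\{\tau:p^+(\tau)>\alpha\},\qquad R=\sup\{\tau:p^-(\tau)>\alpha\},$$
$$C_{\rm split}=[\min(L,\bar U_1),\ \max(R,\bar U_1)].$$
This interval uses the first stage only to choose the direction of each second-stage test.

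**Proposition 1.** The interval $C_{\rm split}$ is selectively valid for every rule. If $m\to\infty$ and $m/n\to0$, then $\sqrt m\,\mathbb E_\theta|C_{\rm split}|\to\kappa_\alpha$.

Theorems 1 and 2 and Proposition 1 together give the following.

**Corollary 1.** Fix $\alpha$ and $|\theta|\le1$, and let $m/\log n\to\infty$ and $m/n\to0$. With suprema over binary rules and infima over selectively valid procedures,
$$\sup_S\inf_{\text{sets }C}\mathbb E_\theta|C|\asymp\frac{\log(n/m)}{\sqrt n},\qquad 
\sup_S\inf_{\text{intervals }C}\mathbb E_\theta|C|=\frac{\kappa_\alpha+o(1)}{\sqrt m}.$$

**Remark 1.** Allowing some undercoverage does not change the rate. Bound (1) holds for every $\alpha<1$. For the rule of Theorem 2, intervals of expected length $o((m+1)^{-1/2})$ therefore have worst-case selective coverage tending to zero.

### 3.3 Computability

Theorem 2 uses an irregular rule. For generic algorithms, the same limit applies at ordinary rules as well.

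A *replay procedure* for a finite label set $\mathcal S$ receives the data. It then evaluates the rule on finitely many first-stage data sets, chosen adaptively and possibly at random, and reports a set. It has no other access to the rule. Its number of evaluations need not be bounded in advance.

**Theorem 3.** Let $|\mathcal S|\ge2$. Suppose a replay procedure is selectively valid for every rule with labels in $\mathcal S$. Then, for every such rule and all $n$, $m$ and $\theta$,
$$\mathbb P_\theta(\tau\in C)\ge\pi_m(\tau-\theta)\quad\text{for all but countably many }\tau.$$
In particular, $\mathbb E_\theta|C|\ge\kappa_\alpha/\sqrt m$, which is infinite when $m=0$.

The interval $C_{\rm split}$ attains this bound in the regime of Proposition 1 without evaluating the rule at all.

Freidling, Zhao and Gao (2024, Section S3.4) compute their set by dividing a finite range of effects into bins and testing one value in each bin. This is a replay procedure. The proof of Theorem 3 treats each $\tau$ separately, so it also applies within such a range. If the binned set ever has expected length below the integral of $\pi_m(\tau-\theta)$ over that range, then it violates Definition 1 for some rule, however fine the bins.

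Knowing that the rule is simple can remove the obstruction.

**Proposition 2.** Let $S$ record which of a fixed number of intervals contains $\bar U_1$, and let $n,m\to\infty$. Then there is a selectively valid interval whose length is $O_P(n^{-1/2})$ under each $\mathbb P_\theta$.

## 4 Discussion and Outlook

The number of hold-out units that a trial needs depends on what it will report and on what is known about its rule. In our setting, few are needed for a small confidence set under any rule with few labels, or for a short interval under thresholds on the interim mean. A constant share is needed to guarantee a root-$n$ interval under every binary rule.

Three questions remain. First, no committee would choose the rule of Theorem 2, and our constants are far from practical. The theorem shows that a general guarantee of short intervals with few hold-out units needs a regularity condition on the rule. We do not know whether monotonicity or convexity suffices.

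Second, the bounds of Theorems 2 and 3 use coverage for every table of potential outcomes. They do not address the weaker requirement of coverage on average over independent and identically distributed units. We have also treated only paired designs and Gaussian length.

Third, we do not know whether $O(\log n)$ binary places suffice in Theorem 2. The extra factor $\log\log n$ comes from the size of the modulus in Lemma 2.

# Supplementary Material

## S1 Proof of Theorem 1

In this section, constants depend only on $\alpha$. We use Pratt's identity $\mathbb E_\theta|C|=\int\mathbb P_\theta(\tau\in C)\,d\tau$.

**Part (a).** Let $\delta=\theta-\tau>0$. The case $\delta<0$ is the same with $P^-$ in place of $P^+$.

Under $\mathbb P_\theta$ we have $W_i^\tau=w_i+\delta Z_i$. Given $W^\tau$, the $Z_i$ are therefore independent, with $\mathbb P_\theta(Z_i=z\mid W^\tau)\propto e^{\delta zW_i^\tau}$. Given $(W^\tau,S)$, the law $Q$ of $Z$ has a density $\Lambda\propto e^{\delta T}$ with respect to $\nu$.

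Let $t$ be the largest value of $T$ on the support of $\nu$ with $\nu(T\ge t)>\alpha/2$. Let $\lambda$ be the value of $\Lambda$ when $T=t$. If $\tau\in C_{\rm sel}$, then $T(Z)\le t$. We derive three bounds.

*First bound.* We have
$$Q(T\le t)\le\lambda\le\frac2\alpha\,\lambda\,\nu(T\ge t)=\frac2\alpha\,\mathbb E_Q\big[e^{-\delta(T-t)}\mathbf 1\{T\ge t\}\big].$$
Given $W^\tau$, the threshold $t$ takes at most $K$ values. Let $\Gamma$ be the largest conditional probability, given $W^\tau$, that $T(Z)$ lies in a closed interval of length one. Then
$$\mathbb P_\theta(\tau\in C_{\rm sel}\mid W^\tau)\le\frac{2K}\alpha\,\Gamma\sum_{j\ge0}e^{-\delta j}.$$

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $\xi_i$ are independent and $\Gamma_i=\sup_x\mathbb P(x\le\xi_i\le x+1)$, then the corresponding quantity for $\sum_i\xi_i$ is at most an absolute constant times $\{\sum_i(1-\Gamma_i)\}^{-1/2}$.

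Take $\xi_i=Z_iW_i^\tau$ and $\delta\le1$. Each $i$ with $1\le|W_i^\tau|\le2$ has $1-\Gamma_i\ge(1+e^4)^{-1}$. The number of such $i\le n$ is binomial, with success probability bounded away from zero. Hence $\mathbb E_\theta\Gamma=O(n^{-1/2})$, and
$$\mathbb P_\theta(\tau\in C_{\rm sel})=O\big(K/(\delta\sqrt n)\big),\qquad 0<\delta\le1. \tag{S1}$$

*Second bound.* Markov's inequality gives $\sqrt\lambda\,\alpha/2\le\mathbb E_\nu\sqrt\Lambda$. Thus
$$Q(T\le t)\le\sqrt\lambda\;\mathbb E_\nu\sqrt\Lambda\le\frac2\alpha\big(\mathbb E_\nu\sqrt\Lambda\big)^2\le\frac2\alpha\prod_{i>n}\frac{1+\operatorname{sech}(\delta W_i^\tau)}2 .$$
For the last step, $\nu$ and $\Lambda$ factor over the first stage and the individual second-stage pairs. The first-stage factor of $\mathbb E_\nu\sqrt\Lambda$ is at most one. Pair $i>n$ contributes $\cosh(\delta W_i^\tau/2)/\sqrt{\cosh(\delta W_i^\tau)}$.

The $W_i^\tau$ are independent and $\mathbb P_\theta(|W_i^\tau|\ge1)\ge0.3$. So, for an absolute $c>0$,
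$$\mathbb P_\theta(\tau\in C_{\rm sel})\le(2/\alpha)\exp\{-cm\min(\delta^2,1)\}. \tag{S2}$$

*Third bound.* If every $Z_iW_i^\tau$ is positive, then $Z$ is the unique maximizer of $T$. In that case $P^+(\tau)\le2^{-m}\le\alpha/2$. Since $Z_iW_i^\tau\sim N(\delta,1)$ and $m\le n$,
$$\mathbb P_\theta(\tau\in C_{\rm sel})\le2n\,\Phi(-\delta). \tag{S3}$$

*Integration.* Put $\delta_1=\{\log(n/m)/(cm)\}^{1/2}$, which lies in $(n^{-1/2},1)$ for large $n$.

- The range $\delta\le n^{-1/2}$ contributes at most $n^{-1/2}$.
- By (S1), the range $[n^{-1/2},\delta_1]$ contributes $O(K\log(n/m)/\sqrt n)$.
- By (S2), the range $[\delta_1,1]$ contributes $O(e^{-cm\delta_1^2/2}m^{-1/2})=O(n^{-1/2})$.
- By (S2), the range $[1,\log n]$ contributes $O(e^{-cm}\log n)=o(n^{-1/2})$.
- By (S3), the range $\delta\ge\log n$ contributes $o(n^{-1/2})$.

**Part (b).** Let $\tau=\theta-h/\sqrt n$ with $1\le h\le\sqrt{n/m}$. The first-stage likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_\tau$ is $\exp\{h\sqrt n(\bar U_1-\theta)+h^2/2\}$. It is at least $e^{h^2/2}$ on $\{S=1\}$, and $\mathbb P_\tau(S=1)=\Phi(-h)$. Lemma 1 with $\mu=\mathbb P_\tau(\,\cdot\mid S=1)$ gives
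$$\mathbb P_\theta(\tau\in C)\ge e^{h^2/2}\,\Phi(-h)\,\Phi(\zeta-1)\ge\frac{\Phi(\zeta-1)}{2\sqrt{2\pi}\,h}.$$
Integrating over $\tau$ proves the claim. ∎

## S2 Proof of Theorem 2

### S2.1 An Arithmetic Nikodym Set

**Lemma 2.** Let $q$ be the product of the first $\omega$ odd primes, let $M\ge1$ be an integer, and put
$$\mathcal N=\{v+jv^2:\ v\in\mathbb Z_q,\ j\in\mathbb Z,\ 1\le|j|\le M\}\subseteq\mathbb Z_q.$$
Then $|\mathcal N|/q\le2M^2(2/3)^\omega$. Membership in $\mathcal N$ can be decided in time polynomial in $M$ and $\omega$.

*Proof.* If an odd prime $p$ does not divide $j$, completing the square shows that $v\mapsto v+jv^2$ takes $(p+1)/2\le2p/3$ values modulo $p$. At most $\log_2M$ primes divide $j$. By the Chinese remainder theorem, the image in $\mathbb Z_q$ has density at most $(2/3)^{\omega-\log_2M}\le M(2/3)^\omega$. Summing over $j$ gives the bound.

To decide membership, try each $j$ and search exhaustively for a solution modulo each prime. ∎

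### S2.2 The Check

Apply Lemma 2 with $M=3n^4$ and $\omega=\lceil30\log n\rceil$. Then
$$|\mathcal N|/q\le18n^{-4},\qquad\log q=O(\log n\log\log n).$$
Let $\rho$ be the largest power of two with $\rho\le n^{-2}$. Let $\eta$ be the largest power of two with $q\eta\le\rho n^{-2}$. Define the grid $\mathcal G=\rho\mathbb Z\cap[-2,2]$, which has $O(n^2)$ points.

For $d=(z,y)$ and $g\in\mathcal G$, put
$$a_i=\Big\lfloor\frac{y_i-gz_i}\rho\Big\rfloor,\qquad b_i=\Big\lfloor\frac{y_i-gz_i}\eta\Big\rfloor,\qquad V_g(d)=\sum_{i\le n}a_ib_i\bmod q.$$
Let $\mathcal A$ consist of the data sets that satisfy three conditions:

1. $-n\le y_i<n$ for every $i$;
2. $(y_i\bmod\rho)\in[q\eta,\ \rho-q\eta)$ for every $i$;
3. $V_g(d)\notin\mathcal N$ for every $g\in\mathcal G$.

The numbers $n$, $\rho$ and $g$ are multiples of $\eta$. The conditions therefore depend only on $z$ and the integers $\lfloor y_i/\eta\rfloor$. With Lemma 2, this proves part (a).

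### S2.3 The Check Rarely Fails

Let $|\theta|\le1$. Condition 1 fails with probability $o(1/n)$.

Now condition on the assignments and on the cells $\lfloor Y_i/\rho\rfloor$, and suppose that condition 1 holds. This fixes all the $a_i$. The log-density of $Y_i$ varies by at most $(n+1)\rho$ on its cell. The conditional joint density of the outcomes is thus at most $e^2$ times the uniform density on the product of the cells. It follows that condition 2 fails with probability at most $2e^2nq\eta/\rho=O(1/n)$.

Fix $g$. Under that uniform density, each $b_i$ is uniform on $\rho/\eta$ consecutive integers. It takes any given residue modulo $q$ with probability at most $(1+n^{-2})/q$. Hence the conditional law of $(b_i\bmod q)_{i\le n}$ is at most $e^3$ times the uniform law on $\mathbb Z_q^n$.

If $\gcd(a_1,\dots,a_n,q)=1$, the map $b\mapsto\sum_ia_ib_i$ sends the uniform law on $\mathbb Z_q^n$ to the uniform law on $\mathbb Z_q$. In that case $V_g\in\mathcal N$ has conditional probability at most $18e^3n^{-4}$.

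It remains to control the greatest common divisor. Given only the assignments, the $a_i$ are independent. Shifting a unit-variance normal law by $\rho$ changes it by at most $\rho$ in total variation. For a prime $p$, the disjoint events $\{a_i\equiv0\}$ and $\{a_i\equiv1\}$ modulo $p$ therefore have probabilities within $\rho$ of each other. So $\mathbb P_\theta(p\text{ divides }a_i)\le2/3$ for large $n$, and the divisor exceeds one with probability at most $\omega(2/3)^n$.

A union bound over the $O(n^2)$ grid points proves part (b).

### S2.4 Effects at Which the First Stage Is Uninformative

Fix $g\in\mathcal G$. For $k\in\{0,\dots,q-1\}$, define
$$\tau_{g,k}=g+k\eta/2\in[g,g+\rho),\qquad E_{g,k}=\{d\in\mathcal A:\ V_g(d)^2\equiv k\bmod q\}.$$
As $k$ varies, the sets $E_{g,k}$ partition $\mathcal A$.

**Lemma 3.** Let $d=(z,y)\in E_{g,k}$, $\tau=\tau_{g,k}$ and $z'\in F_\tau(d)$. Then $d^{\tau,z'}\in E_{g,k}$, and
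$$\Big|\sum_{i\le n}(z_i'-z_i)(y_i-\tau z_i)\Big|\le\frac2n.$$

*Proof.* Write $d'=(z',y')=d^{\tau,z'}$ and $e_i=(z_i'-z_i)/2\in\{-1,0,1\}$. Then
$$y_i'-gz_i'=y_i-gz_i+k\eta e_i.$$
Since $g\in\rho\mathbb Z$ and $k<q$, condition 2 for $d$ shows that $a_i$ is unchanged. Also $b_i$ becomes $b_i+ke_i$. With $j=\sum_ia_ie_i$, we obtain
$$V_g(d')\equiv V_g(d)+jk\equiv V_g(d)+jV_g(d)^2\pmod q.$$
Condition 1 gives $|a_i|\le3n^3$ for large $n$, so $|j|\le M$.

Because $S(d')=S(d)$, we have $d'\in\mathcal A$ and hence $V_g(d')\notin\mathcal N$. The definition of $\mathcal N$ now forces $j=0$. Thus $V_g(d')=V_g(d)$, and $d'\in E_{g,k}$.

Condition 2 also gives $0\le y_i-\tau z_i-\rho a_i<\rho$. Since $j=0$, the sum in the statement equals $2\sum_ie_i(y_i-\tau z_i-\rho a_i)$. Its absolute value is at most $2n\rho\le2/n$. ∎

### S2.5 The Length Bound

Let $|\theta|\le1$. Take $g\in\mathcal G$ such that $[g,g+\rho)$ meets $[\theta-1,\theta+1]$. Fix $k$ and put $\tau=\tau_{g,k}$, so that $|\theta-\tau|\le2$.

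Condition on $(W_i^\tau)_{i\le n}$ and on $S$. By the first assertion of Lemma 3, these determine whether $D\in E_{g,k}$. Under $\mathbb P_\theta$, the first-stage assignment has conditional probabilities proportional to
$$\exp\Big\{(\theta-\tau)\sum_{i\le n}z_iW_i^\tau\Big\}$$
on the fibre. On $E_{g,k}$, the second assertion of Lemma 3 shows that any two of these probabilities differ by a factor of at most $e^{4/n}$. The conditional law therefore dominates $e^{-4/n}$ times the uniform law on the fibre. Lemma 1 yields
$$\mathbb P_\theta(\tau_{g,k}\in C,\ D\in E_{g,k})\ge e^{-4/n}\,\pi_m(\tau_{g,k}-\theta)\,\mathbb P_\theta(D\in E_{g,k}).$$

Let $H_g$ be the event that $C$ contains $\tau_{g,k}$ for some $k$. The events on the left are disjoint subsets of $H_g$. The function $\pi_m$ is $\sqrt m$-Lipschitz, and $\sqrt m\rho\le1/n$. Summing over $k$ and using part (b) gives
$$\rho\,\mathbb P_\theta(H_g)\ge\int_g^{g+\rho}\pi_m(u-\theta)\,du-O(\rho/n). \tag{S4}$$

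An interval of length $\ell$ meets at most $\ell/\rho+2$ grid cells. As $C$ is a union of at most $n$ intervals, which we may take to be disjoint,
$$|C|\ge\rho\sum_g\mathbf 1_{H_g}-2n\rho.$$
The $O(1/\rho)$ cells under consideration cover $[\theta-1,\theta+1]$. Taking expectations and summing (S4) proves (1). All implied constants are absolute. ∎

## S3 Proof of Proposition 1

Condition on $w$ and on the whole first stage. If $\tau<\bar U_1$, the interval misses $\tau$ only if $\tau<L$. This implies $p^+(\tau)\le\alpha$, which has probability at most $\alpha$. The case $\tau>\bar U_1$ is symmetric, and $\bar U_1$ is always covered. This proves validity.

The p-value $p^+(\tau)$ is the fraction of subsets $B$ of second-stage pairs with $\sum_{i\in B}(U_i-\tau)\le0$. It is therefore nondecreasing in $\tau$. For fixed $t$, the Berry–Esseen theorem for the random signs gives $p^+(\bar U_2-t/\sqrt m)\to\Phi(-t)$ in probability. Hence $\sqrt m(\bar U_2-L)\to\zeta$ in probability, and likewise $\sqrt m(R-\bar U_2)\to\zeta$.

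Since $\sqrt m(\bar U_1-\theta)\to0$ in probability, $\sqrt m\,|C_{\rm split}|$ converges in law to $(\zeta+G)_++(\zeta-G)_+$, where $G\sim N(0,1)$. This variable has mean $\kappa_\alpha$.

For uniform integrability, let $\hat\sigma^2=m^{-1}\sum_{i>n}(U_i-\bar U_2)^2$. For $x>0$, Hoeffding's inequality gives
$$p^+(\bar U_2-x)\le\exp\Big\{-\frac{mx^2}{2(\hat\sigma^2+x^2)}\Big\}.$$
The same holds for $p^-(\bar U_2+x)$. For $m\ge4\log(1/\alpha)$, it follows that
$$\max(\bar U_2-L,\ R-\bar U_2)\le2\hat\sigma\sqrt{\log(1/\alpha)/m}. \tag{S5}$$
Thus $|C_{\rm split}|\le|\bar U_1-\bar U_2|+4\hat\sigma\sqrt{\log(1/\alpha)/m}$, and $\sqrt m\,|C_{\rm split}|$ is bounded in $L^2$. ∎

## S4 Proof of Theorem 3

Fix a rule $S$, first-stage data $d=(z,y)$ and an effect $\tau$. Let
$$\mathcal B_\tau(d)=\{d^{\tau,z'}:z'\ne z\}.$$
Define a rule $S'$ that equals $S$ outside this finite set and takes a label different from $S(d)$ on it. Under $S'$, the fibre $F_\tau(d)$ is $\{z\}$.

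The procedure is valid for $S'$. By Lemma 1, when run with $S'$ it covers $\tau$ with probability at least $\pi_m(\tau-\theta)$ under $\mathbb P_\theta(\,\cdot\mid D=d)$.

Run the procedure with $S$ and with $S'$, using the same data and the same internal randomness. The outputs agree unless the run with $S$ evaluates the rule on $\mathcal B_\tau(d)$. Let $\mathcal T$ be the random set of effects $\tau$ for which the run with $S$ does so. Averaging over $d$ gives, for the rule $S$,
$$\mathbb P_\theta(\tau\in C)\ge\pi_m(\tau-\theta)-\mathbb P_\theta(\tau\in\mathcal T).$$

A data set $(z',y')$ lies in $\mathcal B_\tau(d)$ for at most one $\tau$, because any coordinate with $z_i'\ne z_i$ determines $\tau$. Hence $\mathcal T$ is finite. For each integer $r$,
$$\sum_\tau\mathbb P_\theta(\tau\in\mathcal T,\ \#\mathcal T\le r)\le r.$$
So $\mathbb P_\theta(\tau\in\mathcal T)>0$ for only countably many $\tau$. Pratt's identity gives the length bound. ∎

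## S5 Proof of Proposition 2

Consider four p-values: the two one-sided selective p-values for the first-stage sum, and $p^+$ and $p^-$. Let $C_0$ be the set of $\tau$ at which all four exceed $\alpha/4$. It is selectively valid, and so is its convex hull. We bound the length of the hull.

By (S5) at level $\alpha/4$, with probability tending to one, $C_0\subseteq[\bar U_1-1,\bar U_1+1]$. Also with probability tending to one, uniformly over $\tau$ in this range,
$$\sum_{i\le n}(W_i^\tau)^2\le3n,\qquad\max_{i\le n}|W_i^\tau|\le\log n.$$
Let the rule have $K$ intervals, and fix $\gamma\in(0,1)$. With probability at least $1-4K\gamma$, the mean $\bar U_1$ is more than $4\gamma/\sqrt n$ from every threshold. We work on these events.

Take $\tau$ in the range with $t=n(\bar U_1-\tau)\ge h\sqrt n$, where $h\ge6$. For independent fair signs $Z_i^*$, put $T^*=\sum_{i\le n}Z_i^*W_i^\tau$. The interim mean under $Z^*$ is $\tau+T^*/n$. The decision is therefore unchanged whenever
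$$T^*\in J=[t-4\gamma\sqrt n,\ t-2\gamma\sqrt n].$$

Tilt the law of $Z^*$ by $e^{\lambda T^*}$ so that $T^*$ has mean $t-3\gamma\sqrt n$. This is possible because that value lies strictly between $0$ and $\sum_{i\le n}|W_i^\tau|$. The tilted mean is $\sum_{i\le n}W_i^\tau\tanh(\lambda W_i^\tau)\le3\lambda n$, so $\lambda\ge h/(6\sqrt n)$.

Under the tilt, $T^*$ is a sum of independent terms bounded by $\log n$, with variance at most $3n$. For large $n$ it lies in $J$ with probability at least some $c(\gamma)>0$. This follows from Chebyshev's inequality if the variance is at most $\gamma^2n/2$, and from the Berry–Esseen theorem otherwise. The upper selective p-value is thus at most
$$\frac{\mathbb P(T^*\ge t)}{\mathbb P(T^*\in J)}\le\frac{e^{-2\lambda\gamma\sqrt n}}{c(\gamma)}\le\frac{e^{-h\gamma/3}}{c(\gamma)}.$$
This is at most $\alpha/4$ for a large enough $h=h(\gamma,\alpha)$, simultaneously for all such $\tau$. The case $\tau>\bar U_1$ is symmetric.

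The hull therefore has length at most $2h/\sqrt n$ with probability at least $1-4K\gamma-o(1)$. Since $\gamma$ is arbitrary, the length is $O_P(n^{-1/2})$. ∎

## References

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *J. R. Stat. Soc. B* 85, 1471–1491.

Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.

*Coupled Replay for Selective Inference After Agentic Data Analysis* (2027). arXiv:2612.43409.

Fithian, W., Sun, D. and Taylor, J. (2017). Optimal inference after model selection. arXiv:1410.2597.

Freidling, T., Zhao, Q. and Gao, Z. (2024). Selective randomization inference for adaptive experiments. arXiv:2405.07026.

Green, B. and Ruzsa, I. Z. (2019). On the arithmetic Kakeya conjecture of Katz and Tao. *Period. Math. Hungar.* 78, 135–151.

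He, J. and Liu, S. (2026). Pseudo-marginal sampling for selective inference. arXiv:2611.13492.

Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

Kivaranovic, D. and Leeb, H. (2020). A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.* 116, 845–857.

Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Nikodym, O. (1927). Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. *Fund. Math.* 10, 116–168.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6, 94–97.

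Yanagi, T. (2026). Selective randomization inference for interference. arXiv:2611.02443.
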